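# Husimi Zeros and the Loglikelihood Ratio in Heterodyne Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model selection in state tomography needs the null distribution of the loglikelihood ratio $\lambda$. Existing theories obtain it by projecting a Gaussian onto a cone in the Fisher metric. For heterodyne detection with a photon-number cutoff, that metric is infinite at every pure state except the vacuum, because the Husimi function has zeros. We find the limit law of $\lambda$ for every state and every fixed cutoff. Besides a Gaussian part, it contains an independent term for each zero, determined by the multiplicity alone. A simple zero adds half a degree of freedom. Multiple zeros add Poisson functionals, whose laws we compute for multiplicities two and three. For a generic pure state in dimension $d$, the mean of $\lambda$ tends to $5(d-1)/2$, whereas the isotropic theory gives about $6d$ for large $d$. At such a state the maximum likelihood estimate has infidelity of order $(N\log N)^{-1/2}$, is pure with limiting probability $2^{1-d}$, and is governed by a random semidefinite program of MaxCut type.

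---

An optical mode has infinitely many levels, so its state is usually reconstructed inside a truncated Hilbert space. The data can be used to choose the truncation, or the rank of the estimate, provided one knows how much likelihood a larger model gains by fitting noise. Scholten and Blume-Kohout [1] showed that the classical answer, the Wilks theorem [2], fails under the constraint $\rho\ge0$. They replaced it with a Gaussian projected onto the tangent cone of state space, and approximated the resulting mean for isotropic Fisher information. Their realistic test case was heterodyne tomography, where they found discrepancies that they attributed largely to finite sample size.

Heterodyne detection has a second difficulty, which more samples do not remove. Its outcome density is the Husimi function, which vanishes somewhere for every non-Gaussian pure state [3]. Near such a point, a single outcome can be arbitrarily strong evidence against the true state. This raises a question: *what does each zero of the Husimi function contribute to the loglikelihood ratio?*

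Section I fixes notation. Section II explains why zeros put the problem outside existing theory. Section III derives the limit law of $\lambda$, and Section IV evaluates its non-Gaussian terms for double and triple zeros. Section V finds the limit law of the estimate itself at a generic pure state. Section VI compares the results with the isotropic formula.

## I. Introduction – Heterodyne Tomography

Identify the number state $|n\rangle$ with $z^n/\sqrt{n!}$. The space $\mathcal H_d$ of states with fewer than $d$ photons becomes the space of polynomials of degree less than $d$, with the inner product of $L^2(\gamma)$, where $\gamma(dz)=\pi^{-1}e^{-|z|^2}d^2z$. Let $\mathcal M_d$ be the set of density matrices on $\mathcal H_d$. Throughout, $d\ge2$ is fixed.

For an operator $X$, define $q_X$ by extending $q_{|f\rangle\langle f'|}=f\overline{f'}$ linearly. The map $X\mapsto q_X$ is injective, and $\int q_X\,d\gamma=\operatorname{Tr}X$. A heterodyne outcome (the conjugate of the measured amplitude) has law $q_\rho\gamma$.

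The data $z_1,\dots,z_N$ are independent with law $P_0=q_0\gamma$, where $q_0=q_{\rho_0}$ and $\rho_0\in\mathcal M_d$ has rank $r$. Expectations $\mathbb E$ and $\langle\cdot\rangle$ refer to this law. Put $s_X=q_X/q_0$. Then $\mathbb Es_X=\operatorname{Tr}X$, and the Fisher information in a traceless direction $X$ is $\mathbb Es_X^2$.

For any operator $\rho\ge0$, let
$$\ell_N(\rho)=\sum_{i=1}^N\log s_\rho(z_i)-N(\operatorname{Tr}\rho-1).$$
On states this is the loglikelihood relative to $\rho_0$. Along each ray it is largest at trace one, so the trace constraint can be dropped when maximizing. The statistics of interest are
$$\lambda(\rho_0,\mathcal M)=2\max_{\mathcal M}\ell_N,\qquad \lambda(\mathcal M,\mathcal M')=\lambda(\rho_0,\mathcal M')-\lambda(\rho_0,\mathcal M).$$
We write $\hat\rho$ for a maximum likelihood (ML) estimate over $\mathcal M_d$, $\Rightarrow$ for convergence in distribution, and $x^\pm=\max(\pm x,0)$.

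## II. Husimi Zeros and the Breakdown of the Fisher Metric

Let $S$ be the range of $\rho_0$, and let $g$ be the greatest common divisor of the polynomials in $S$, normalized by $\|g\|=1$. The *zeros* of $\rho_0$ are the roots $a$ of $g$, with multiplicities $m_a$. We have $q_0=|g|^2\omega$. Here $\omega$ is a sum of squared moduli of polynomials with no common root, so $\inf\omega>0$.

Let $\mathcal T$ be the real span of the operators $|f\rangle\langle f'|+|f'\rangle\langle f|$ with $f\in S$ and $f'\in\mathcal H_d$. It has dimension $2rd-r^2$. In the language of Ref. [1], it consists of the "L" and the diagonal on the support, and what remains is the kernel block of the "kite". Define also
$$V=\{f\in\mathcal H_d:\ \operatorname{ord}_af\ge m_a/2\text{ at every zero }a\},\qquad v=\dim V-r=d-r-\sum_a\lceil m_a/2\rceil .$$

**Lemma 1.** *We have $s_A\in L^2(P_0)$ for every $A\in\mathcal T$. We have $s_{|f\rangle\langle f|}\in L^2(P_0)$ if and only if $f\in V$.*

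*Proof.* If $f\in S$, then $|f|^2\le Cq_0$. Hence $|f\overline{f'}/q_0|^2\le C|f'|^2/q_0$, which has finite mean.

For the second claim, $\mathbb Es^2_{|f\rangle\langle f|}=\int|f|^4q_0^{-1}d\gamma$. The integrand grows at most polynomially at infinity. Near $a$ it is comparable to $|z-a|^{4j-2m_a}$ with $j=\operatorname{ord}_af$. This is integrable exactly when $2j>m_a-1$. ∎

So one zero makes the Fisher information infinite, for instance in the direction of admixed vacuum. Every pure state in $\mathcal M_d$ other than the vacuum has a zero. At these states, smoothness of the likelihood does not give the local asymptotic normality asserted in Lemma 5 of Ref. [1].

The general tangent-cone theory [4–6] also assumes a regular model. So do its treatment for tomography in Ref. [7] and its recent extension to semidefinite rank constraints [8]. Zhu [9] observed a related degeneration of the covariant measurement near pure states. Fernandes *et al.* [10] report that heterodyne errors at pure states disagree with Fisher-information predictions even at $N=10^9$.

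The closest result we know is by Battey, McCullagh and Xiang [11], who study a single mixing weight at its boundary. When the density ratio is attracted to an $\alpha$-stable law with $1<\alpha\le2$, they show that the estimate is positive with limiting probability $1-1/\alpha$. For $\alpha=1$ they find the conditional law of $\lambda$. Rates $\sqrt{N\log N}$ and Poisson limits are also classical for location families with singular densities [12, 13]. Here the parameter is a positive matrix, and Gaussian, logarithmic and Poisson regimes all occur inside it.

## III. A Wilks Theorem for Heterodyne Tomography

### A. Definitions and Overview of Results

**Definition 1 (Gaussian term).** Let $\mathbb G$ be the centered Gaussian process on real $L^2(P_0)$ whose covariance is the $P_0$-covariance. Set
$$\Gamma_d=\sup\{2\mathbb G(s_{A+K})-\mathbb Es_{A+K}^2:\ A\in\mathcal T,\ K\ge0,\ \operatorname{ran}K\subset V\}.$$

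Let $\Pi$ be the orthogonal projection onto $\{s_A:A\in\mathcal T\}$, a space that contains the constants. Splitting along $\Pi$ gives $\Gamma_d=\chi^2_{2rd-r^2-1}+\bar\chi^2$ with independent terms. Here $\bar\chi^2$ is the squared length of the projection of a standard Gaussian onto the cone $\{(1-\Pi)s_K\}$, a linear copy of the positive $v\times v$ matrices. It vanishes if $v=0$. If $v=1$, it is $(Z^+)^2$ with $Z$ standard normal.

**Definition 2 (Poisson term).** For $m\ge2$, let $\xi$ be a Poisson process on $\mathbb C$ with intensity $\nu_m(dw)=|w|^{2m}d^2w$. For a Hermitian matrix $T$ indexed by the integers $(m+1)/2<k,l\le m$, put $p_T(w)=\sum T_{kl}w^{-k}\bar w^{-l}$. Set
$$\ell^{(m)}(T)=\int p_T\,d(\xi-\nu_m)-\sum_{w\in\xi}\big[p_T(w)-\log(1+p_T(w))\big],\qquad \Lambda_m=2\sup_{T\ge0}\ell^{(m)}(T).$$

The compensated integral and the sum both converge, because $p_T$ is $\nu_m$-integrable near $0$ and square integrable near $\infty$.

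**Theorem 1.** *For every $\rho_0\in\mathcal M_d$, as $N\to\infty$,*
$$\lambda(\rho_0,\mathcal M_d)\ \Rightarrow\ \chi^2_{2rd-r^2-1}+\bar\chi^2+\sum_{a:\ m_a\text{ odd}}(Z_a^+)^2+\sum_{a:\ m_a\ge2}\Lambda_{m_a}.\tag{1}$$
*The $Z_a$ are standard normal, and all terms are independent. Moreover:*

*(a) If $\mathcal M_{d,r}$ is the set of states of rank at most $r$, then $\lambda(\mathcal M_{d,r},\mathcal M_d)$ converges to the right side of (1) without its first term.*

*(b) If $d'>d$, then $\lambda(\mathcal M_d,\mathcal M_{d'})\Rightarrow\Gamma_{d'}-\Gamma_d$, with both terms built from the same $\mathbb G$.*

*In each case all moments converge.*

Call a pure state *generic* if its polynomial has $d-1$ distinct roots. These states form an open set of full measure among the pure states of $\mathcal M_d$.

**Corollary 1.** *Let $\rho_0$ be a generic pure state, and let $n_+$ be binomial with parameters $d-1$ and $1/2$. Then*
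$$\lambda(\rho_0,\mathcal M_d)\Rightarrow\chi^2_{2(d-1)+n_+},\qquad \lambda(\mathcal M_{d,1},\mathcal M_d)\Rightarrow\chi^2_{n_+},$$
*and $\lambda(\mathcal M_d,\mathcal M_{d+1})$ converges to the equal mixture of $\chi^2_2$ and $\chi^2_3$. In particular, $\langle\lambda(\rho_0,\mathcal M_d)\rangle\to\frac52(d-1)$.*

*Proof.* Here $v=0$, and there are $d-1$ simple zeros. Passing to $\mathcal H_{d+1}$ adds two dimensions to $\mathcal T$ and makes $v=1$. ∎

None of these limits depends on the state, so they calibrate tests of purity and of the cutoff with no nuisance parameter.

The idea of the proof is that different directions of the kite are estimated from disjoint regions of phase space, at different rates. The matrix elements linking two such regions could be detected if they were large enough. Positivity keeps them too small for that.

### B. Technical Details

Put $\phi(x)=\min(|x|^2,|x|)$ and $\Phi_N(u)=N\,\mathbb E\phi(u)$. We use two elementary facts: $\phi(x+y)\le4\phi(x)+4\phi(y)$, and for $c>0$ the number $\phi(cx)$ lies between $c\phi(x)$ and $c^2\phi(x)$.

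#### 1. Confining the Estimate

Let $H^2(\rho)=\mathbb E(\sqrt{s_\rho}-1)^2$ be the squared Hellinger distance from $\rho_0$. The inequality $\phi(x)\le6(\sqrt{1+x}-1)^2$, valid for $x\ge-1$, gives
$$\Phi_N(s_\rho-1)\le6NH^2(\rho).\tag{2}$$
The next lemma is a technical tool. Its volume argument is borrowed from Blum and Kalai's analysis of universal portfolios [14].

**Lemma 2.** *For $t>0$, outside an event of probability at most $128^{d^2}e^{-t/5}$, every $\rho\in\mathcal M_d$ with $\ell_N(\rho)\ge0$ satisfies $NH^2(\rho)\le t$ and $2\ell_N(\rho)\le t$.*

*Proof.* Squared Hellinger distance is convex in each argument. So $U=\{\rho\in\mathcal M_d:NH^2(\rho)\le t\}$ is a convex body of dimension $k=d^2-1$.

On $U'=(\rho_0+U)/2$ we have $s_\rho\ge1/2$ and $NH^2\le t/2$. There
$$\mathbb E(1/s_\rho)=1+\mathbb E[(s_\rho-1)^2/s_\rho]\le1+6H^2,$$
so $\mathbb Ee^{-\ell_N(\rho)}\le e^{3t}$. By the inequalities of Jensen and Markov, the average of $\ell_N$ over $U'$ is at least $-4t$, except with probability $e^{-t}$. Assume this holds.

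For $\rho^*\in U$, let $U^*=\frac{63}{64}\rho^*+\frac1{64}U'\subset U$. Its volume is $128^{-k}|U|$. By concavity, the average of $\ell_N$ over $U^*$ is at least $\frac{63}{64}\ell_N(\rho^*)-t/16$. By convexity, all of $U^*$ lies within Hellinger distance $\frac14\sqrt{t/N}$ of $\rho^*$.

Suppose some $\rho\notin U$ has $\ell_N(\rho)\ge0$. The segment from $\rho_0$ to $\rho$ contains a point $\rho^*$ with $NH^2(\rho^*)=t$ and $\ell_N(\rho^*)\ge0$. Then $NH^2\ge t/2$ on $U^*$, and Jensen's inequality gives
$$\frac1{|U|}\int_{U\cap\{NH^2\ge t/2\}}e^{\ell_N/2}\ \ge\ 128^{-k}e^{-t/32}.$$
The left side has mean at most $e^{-t/4}$, because $\mathbb Ee^{\ell_N/2}=(1-H^2/2)^N$.

Suppose instead that some $\rho^*\in U$ has $\ell_N(\rho^*)>t/2$. Then $|U|^{-1}\int_Ue^{\ell_N}\ge128^{-k}e^{55t/128}$, and the left side has mean one.

By Markov's inequality, the total exceptional probability is at most $e^{-t}+128^k(e^{-7t/32}+e^{-55t/128})$. ∎

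#### 2. Separating the Degrees of Freedom

Fix a zero $a$, and write $m=m_a$. Near $a$ the density of $P_0$ is asymptotic to $\beta|z-a|^{2m}$ for some $\beta>0$. Define
$$h=(\beta N)^{-1/(2m+2)},\qquad \eta=\sqrt{\frac{m+1}{\pi\log N}},\qquad \delta=\frac1{\log N}.$$
For integers $m/2<k\le m$, let $e_{a,k}=g/(z-a)^k$. Its order is $m-k$ at $a$ and $m_b$ at each other zero $b$. Comparing orders and counting dimensions shows that these polynomials, over all zeros, form a basis of a complement of $V$.

Adjoin a basis of a complement of $S$ in $V$, and call the resulting $d-r$ vectors $e_i$. We sort them into blocks. Each vector gets a scale $\epsilon_i>0$, and each block $B$ gets a region $\Omega_B$.

- **The regular block** consists of the vectors in $V$. Here $\epsilon^2=N^{-1/2}$, and the region is $\{|z-a|>\delta\text{ for all }a\}$.
- **The critical block** at a zero of odd multiplicity consists of $e_{a,(m+1)/2}$. Here $\epsilon^2=\omega(a)\eta h^{m+1}$, and the region is $\{h/\delta<|z-a|\le\delta\}$.
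- **The Poisson block** at a zero with $m\ge2$ consists of the $e_{a,k}$ with $k>(m+1)/2$. Here $\epsilon^2=\omega(a)h^{2k}$, and the region is $\{|z-a|\le h/\delta\}$.

The regions are disjoint for large $N$. Every scale satisfies $N\epsilon_i^2\to\infty$, and the non-regular scales satisfy $N\epsilon_i^4\to0$.

Every Hermitian operator can be written uniquely as $\rho_0+X_\theta$, where $\theta=(A,T)$, $A\in\mathcal T$, $T$ is Hermitian, and
$$X_\theta=N^{-1/2}A+\sum_{i,j}T_{ij}\,\epsilon_i\epsilon_j|e_i\rangle\langle e_j|.$$
With $u_i=\epsilon_ie_i/\sqrt{q_0}$, we have
$$s_\theta:=s_{X_\theta}=N^{-1/2}s_A+\sum_{i,j}T_{ij}u_i\bar u_j .$$

Let $s_{\theta,B}$ be the part of this sum with $i,j\in B$, multiplied by the indicator of $\Omega_B$. The term $N^{-1/2}s_A$ is assigned to the regular block, even if that block has no vectors. Before truncation, the regular part equals $N^{-1/2}\sigma_\theta$, where $\sigma_\theta\in L^2(P_0)$ does not depend on $N$.

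Write $t_a$ and $T_a$ for the critical and Poisson diagonal blocks of $T$ at $a$. Let $\mathcal F=\{\theta:T\ge0\}$.

**Lemma 3.** *(i) For fixed $\theta$, $\Phi_N(s_\theta-\sum_Bs_{\theta,B})\to0$.*

*(ii) Let $F:\mathbb R^P\to\mathbb C$ be continuous, with $|F(x)|\le C\sum_p\phi(x_p)$ and $F(x)=F_2(x)+o(|x|^2)$ for a quadratic form $F_2$. For fixed $\theta_1,\dots,\theta_P$, the quantity $N\mathbb EF\big((s_{\theta_p,B})_p\big)$ converges to*
$$\mathbb EF_2\big((\sigma_{\theta_p})_p\big),\qquad F_2\big((t_{a,p})_p\big),\qquad\text{or}\qquad\int F\big((p_{T_{a,p}})_p\big)\,d\nu_m,$$
*according as $B$ is regular, critical or Poisson.*

*(iii) There is $c>0$ such that, for all large $N$, $\Phi_N(s_\theta)\ge c\|\theta\|$ whenever $\theta\in\mathcal F$ and $\|\theta\|\ge1$.*

*Proof.* We prove (ii) together with the following bounds for $i\in B$:
$$\Phi_N(|u_i|^2)=O(1),\qquad\Phi_N(|u_i|^2\,1_{\Omega_B^c})\to0.\tag{3}$$

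For the regular block, (ii) and (3) follow from Lemma 1 and dominated convergence. The same argument gives (3) with $N^{-1/2}s_A$ in place of $|u_i|^2$.

Now let $B$ be a block at $a$. Outside a fixed small disc around $a$ we have $|u_i|^2\le C\epsilon_i^2$, which contributes $O(N\epsilon_i^4)=o(1)$ to $\Phi_N$. Inside the disc, put $z=a+hw$. Up to positive continuous factors that equal one at $z=a$,
$$NP_0(dz)=\nu_m(dw),\qquad u_{a,k}\bar u_{a,l}=w^{-k}\bar w^{-l}\ \ \text{(Poisson)},\qquad |u|^2=\eta|w|^{-m-1}\ \ \text{(critical)}.$$

For a Poisson block, $\int\phi(|w|^{-2k})\,d\nu_m<\infty$ because $m+1<2k\le2m$. The region is $|w|\le\log N$, so (ii) and (3) follow by dominated convergence.

For a critical block, the annulus $R_1<|w|\le R_2$ contributes $2\pi\eta^2\log(R_2/R_1)$ to $N\mathbb E|u|^4$, up to the same factors. On $\Omega_B$ this contribution tends to one, while $|u|^2\to0$ uniformly. That gives (ii). The disc $|w|\le1$ contributes $O(\eta)$ to $\Phi_N$, by the bound $\phi(x)\le|x|$. The two remaining annuli contribute $O(\eta^2\log\log N)$. That gives (3).

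To prove (i), let $i$ and $j$ lie in different blocks, with $j\in B$. For $0<c<1$,
$$|u_iu_j|\le c\,(|u_i|^2+|u_j|^2)+c^{-1}\big(|u_i|^21_{\Omega_B}+|u_j|^21_{\Omega_B^c}\big).$$
By (3) and disjointness of the regions, $\limsup\Phi_N(u_i\bar u_j)\le Cc$. Hence $\Phi_N(u_i\bar u_j)\to0$. Within one block, $|u_iu_j|\le|u_i|^2+|u_j|^2$ and (3) justify the truncation. This proves (i).

For (iii), the scaling property of $\phi$ reduces us to $\|\theta\|=1$. If the claim fails, then along a subsequence there are unit vectors $\theta_N\to\theta\in\mathcal F$ with $\Phi_N(s_{\theta_N})\to0$. By (3), $\Phi_N(s_{\theta_N-\theta})\to0$, and so $\Phi_N(s_\theta)\to0$.

Parts (i) and (ii), with $F=\phi$, now force $\sigma_\theta=0$, $t_a=0$ and $p_{T_a}=0$. Thus $A$ and all diagonal blocks of $T$ vanish. Since $T\ge0$, we get $T=0$, which contradicts $\|\theta\|=1$. ∎

#### 3. The Limit of the Loglikelihood

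Let $\psi(x)=x-\log(1+x)$ for $x\ge-1/2$, and continue it along its tangent line for $x<-1/2$. Then $\psi$ is convex and $C^1$, with $|\psi'(x)|\le2\min(|x|,1)$. Define
$$\tilde\ell_N[u]=\sum_i\big(u(z_i)-\mathbb Eu\big)-\sum_i\psi(u(z_i)),\qquad\tilde\ell_N(\theta)=\tilde\ell_N[s_\theta].$$
This is a finite concave function of $\theta$. It equals $\ell_N(\rho_0+X_\theta)$ whenever $s_\theta\ge-1/2$ at all data points. We use $\psi$ in the same way to extend $\ell^{(m)}$ to all Hermitian $T$.

**Lemma 4.** *In distribution, for the topology of locally uniform convergence,*
$$\tilde\ell_N(\theta)\Rightarrow\ell(\theta):=\mathbb G(\sigma_\theta)-\tfrac12\mathbb E\sigma_\theta^2+\sum_{m_a\text{ odd}}\big(t_aZ_a-\tfrac12t_a^2\big)+\sum_{m_a\ge2}\ell^{(m_a)}(T_a),$$
*with $\mathbb G$, the $Z_a$ and the Poisson processes all independent. The convergence is joint with $\mathbb G_N(f):=N^{-1/2}\sum_i(f(z_i)-\mathbb Ef)\Rightarrow\mathbb G(f)$ for any finitely many $f\in L^2(P_0)$.*

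*Proof.* Splitting a function $y$ at $|y|=1$ gives
$$\mathbb E\Big|\sum_i\big(y(z_i)-\mathbb Ey\big)\Big|\le\Phi_N(y)^{1/2}+2\Phi_N(y).$$
The bound on $\psi'$ gives $|\psi(u+y)-\psi(u)|\le4\phi(y)+2\sqrt{\phi(u)\phi(y)}$. Hence $\tilde\ell_N[u+y]-\tilde\ell_N[u]\to0$ in $L^1$ whenever $\Phi_N(u)=O(1)$ and $\Phi_N(y)\to0$. By Lemma 3(i), we may therefore replace each $s_{\theta_p}$ by $x_p=\sum_Bs_{\theta_p,B}$.

For real coefficients $c_p$, put
$$Y'=\sum c_px_p,\qquad Y=Y'-\sum c_p\psi(x_p),\qquad F=e^{iY}-1-iY'.$$
As a function of $(x_p)$, $F$ satisfies the hypotheses of Lemma 3(ii), with
$$F_2=-\tfrac12\Big(\sum c_px_p\Big)^2-\tfrac i2\sum c_px_p^2 .$$
Because the regions are disjoint, $N\mathbb EF$ is a sum over blocks. Also $\sqrt N\,\mathbb EY'\to\mu:=\mathbb E\sum c_p\sigma_{\theta_p}$, since $\mathbb E|u_i|^2=o(N^{-1/2})$ for non-regular $i$. Thus
$$\mathbb E\exp\Big(i\sum c_p\tilde\ell_N[x_p]\Big)=(1+i\mathbb EY'+\mathbb EF)^Ne^{-iN\mathbb EY'}=\exp\big(N\mathbb EF+\tfrac12\mu^2+o(1)\big).$$
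By Lemma 3(ii), the limit is a product over blocks, and it is the characteristic function of $\sum c_p\ell(\theta_p)$. To include $\mathbb G_N(f)$, add a multiple of $N^{-1/2}f$, restricted to the regular region, to both $Y$ and $Y'$.

Finally, finite concave functions that converge on a countable dense set converge locally uniformly [15, Thm. 10.8]. Skorokhod's representation theorem completes the proof. ∎

#### 4. Proof of Theorem 1

Let $\mathcal F_N=\{\theta:\rho_0+X_\theta\ge0\}$. Use the basis formed by the eigenvectors of $\rho_0$ in $S$ and the vectors $\epsilon_ie_i$. Since $N\epsilon_i^2\to\infty$, the coefficient matrix of $\rho_0+X_\theta$ is
$$\begin{pmatrix}\rho_0|_S+o(1)&o(1)\\ o(1)&T\end{pmatrix},\tag{4}$$
uniformly for bounded $\theta$. So $\mathcal F_N\subset\mathcal F$, and each $\theta$ with $T>0$ eventually belongs to $\mathcal F_N$.

On $\mathcal F$ we have $s_\theta\ge N^{-1/2}s_A$. Square integrability gives $\max_i|s_A(z_i)|=o_P(\sqrt N)$, uniformly for bounded $A$. Hence, for each $M$, $\ell_N$ and $\tilde\ell_N$ agree on $\mathcal F_N\cap\{\|\theta\|\le M\}$ with probability tending to one. Lemma 4 then gives
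$$\max_{\mathcal F_N\cap\{\|\theta\|\le M\}}\ell_N\ \Rightarrow\ \max_{\mathcal F\cap\{\|\theta\|\le M\}}\ell .$$

By Lemma 2, Eq. (2) and Lemma 3(iii), the coordinates $\hat\theta$ of $\hat\rho$ are $O_P(1)$. Letting $M\to\infty$ yields $\lambda(\rho_0,\mathcal M_d)\Rightarrow2\sup_{\mathcal F}\ell$. The limit is finite because Lemma 2 makes $\lambda$ tight. The same argument shows that every joint limit point of $(\tilde\ell_N,\hat\theta)$ consists of $\ell$ and a maximizer of $\ell$ on $\mathcal F$.

The function $\ell$ depends on $T$ only through its diagonal blocks. On $\mathcal F$ these range independently over all positive matrices. Maximizing block by block gives (1).

For (a), take bounded $\theta$. The matrix (4) has rank at most $r$ exactly when its Schur complement vanishes, which determines $T$ as a function of $A$ that is $o(1)$. So the local parameter sets converge to $\{T=0\}$. Lemma 2 also confines the ML estimate over $\mathcal M_{d,r}$. The preceding argument therefore shows that $\lambda(\rho_0,\mathcal M_{d,r})$ converges, jointly with (1), to the first term of (1).

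For (b), work in $\mathcal H_{d'}$, with a regular block that extends the one chosen for $\mathcal H_d$. The two models have the same critical and Poisson blocks. Their statistics converge jointly, and those terms cancel in the difference.

Lemma 2 gives uniform exponential tails for all these statistics, so their moments converge. ∎

## IV. Computing the Contribution of a Multiple Zero

For $m=2$ or $3$, the matrix in Definition 2 is a scalar. In these cases the law of $\Lambda_m$ can be found from the fluctuation theory of Lévy processes.

**Theorem 2.** *Let $m\in\{2,3\}$ and $\alpha=1+1/m$. For $0<b<1$,*
$$\langle e^{b\Lambda_m/2}\rangle=\frac b{\alpha\vartheta_b},\tag{5}$$
*where $\vartheta_b$ is the unique positive root of ${}_1F_1(-\alpha;-b;-\vartheta)=0$. Moreover,*
$$\langle\Lambda_m\rangle=\Pr(\Lambda_m>0)=\frac1{m+1}.$$

*Proof.* Write $\ell(t)=\ell^{(m)}(t)$ and $D(t)=t\ell'(t)$. The points $y=t|w|^{-2m}$, for $w\in\xi$, form a Poisson process of intensity $\tau y^{-1-\alpha}dy$, where $\tau=\pi t^\alpha/m$. The variables $\ell(t)$ and $D(t)$ are the sums of $\log(1+y)$ and of $y/(1+y)$ over these points, each compensated by the integral of $y$. Campbell's formula gives $\mathbb Ee^{b\ell(t)-\vartheta D(t)}=e^{\tau\kappa(\vartheta)}$, where
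$$\kappa(\vartheta)=\int_0^\infty\Big[(1+y)^be^{-\vartheta y/(1+y)}-1-(b-\vartheta)y\Big]y^{-1-\alpha}dy .$$

Expand in powers of $\vartheta$. The coefficients are beta integrals, after integrating by parts in the first two. The result is
$$\kappa(\vartheta)=\Gamma(\alpha-b)\sum_{n\ge0}\frac{\Gamma(n-\alpha)}{\Gamma(n-b)}\frac{(-\vartheta)^n}{n!}=\kappa(0)\,{}_1F_1(-\alpha;-b;-\vartheta).$$
The function $\kappa$ is convex, is negative at $0$, and tends to $+\infty$. So it has a unique positive root $\vartheta_b$.

The difference $\kappa(\vartheta)-\kappa(0)$ equals $\log\mathbb Ee^{-\vartheta Y_1}$ for a Lévy process $Y$ with only positive jumps. Its jumps are $y/(1+y)$, with intensity $(1+y)^by^{-1-\alpha}dy$. Uniqueness of Laplace transforms gives
$$\mathbb E\big[e^{b\ell(t)}D(t)^-\big]=e^{\tau\kappa(0)}\,\mathbb EY_\tau^- .$$

Since $\ell$ is concave and $\mathbb Ee^{b\ell(t)}\to0$, we have $\ell(t)\to-\infty$ almost surely. Integrating the derivative of $e^{b\ell}$ over the range where it decreases gives
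$$e^{b\Lambda_m/2}=b\int_0^\infty e^{b\ell(t)}D(t)^-\,\frac{dt}t,\qquad\text{so}\qquad\langle e^{b\Lambda_m/2}\rangle=\frac b\alpha\int_0^\infty e^{\tau\kappa(0)}\,\mathbb EY_\tau^-\,\frac{d\tau}\tau .$$

We now use two standard facts [16, Chs. VI–VII]. By Spitzer's identity, the last integral is the mean of $-\inf Y$, taken up to an independent exponential time of rate $-\kappa(0)$. For a process without negative jumps, this variable is exponential, and its rate is the positive solution of $\log\mathbb Ee^{-\vartheta Y_1}=-\kappa(0)$. That solution is $\vartheta_b$, which proves (5).

As $b\downarrow0$, Eq. (5) gives $\vartheta_b\sim b/\alpha$. The equation for the root then reads
$$0=1-\frac{\alpha\vartheta_b}b-\frac{\alpha(\alpha-1)\vartheta_b^2}{2b(1-b)}+O(b^2).$$
Hence $b/(\alpha\vartheta_b)=1+\frac b2(1-1/\alpha)+o(b)$, and $\langle\Lambda_m\rangle=1-1/\alpha$.

Finally, $\Lambda_m>0$ exactly when $\ell'(0^+)>0$. This derivative is a centered $\alpha$-stable variable with only positive jumps. It is positive with probability $1-1/\alpha$, the fact used in Ref. [11]. ∎

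The computation is valid for every $1<\alpha<2$. The variables $\Lambda_2$ and $\Lambda_3$ vanish with probabilities $2/3$ and $3/4$. A Gaussian projected onto a nonzero convex cone vanishes with probability at most $1/2$, so no choice of metric reproduces them.

## V. The ML Estimate of a Generic Pure State

Ref. [1] suggests the average rank of the estimate as a further target for null theory. For a generic pure state, the limit in Lemma 4 determines only the diagonal of the kite, so the rank requires a second step.

Let $\rho_0=|g\rangle\langle g|$ have simple zeros $a_1,\dots,a_n$, where $n=d-1$. Put $e_j=g/(z-a_j)$, and identify an $n\times n$ matrix $K$ with $\sum K_{jk}|e_j\rangle\langle e_k|$. With probability tending to one, a Schur complement in the basis $g,e_1,\dots,e_n$ gives
$$\hat\rho=|\hat f\rangle\langle\hat f|+\hat K,\qquad\hat K\ge0,\qquad\operatorname{rank}\hat\rho=1+\operatorname{rank}\hat K .$$

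Let $\mathcal O$ be the space of Hermitian matrices with zero diagonal. For $X\in\mathcal O$, set $G(X)=\mathbb G((1-\Pi)s_X)$, and extend $G$ to all Hermitian matrices by ignoring the diagonal. Since $X\mapsto s_X$ is injective, $G$ is a nondegenerate Gaussian functional on $\mathcal O$. It is independent of the $Z_j$.

**Theorem 3.** *Put $c_j=\sqrt2\,e^{|a_j|^2/2}/|g'(a_j)|$. The semidefinite program*
$$\text{maximize }G(K)\quad\text{subject to}\quad K\ge0,\quad K_{jj}=c_jZ_j^+\tag{6}$$
*almost surely has a unique solution $K^*$, and*
$$\big(\sqrt{N\log N}\,\hat K,\ \operatorname{rank}\hat\rho\big)\Rightarrow\big(K^*,\ 1+\operatorname{rank}K^*\big).$$
*Consequently:*

*(a) $\Pr(\hat\rho\text{ is pure})\to2^{1-d}$.*

*(b) $\Pr(\operatorname{rank}\hat\rho\le1+\sqrt{d-1})\to1$.*

*(c) $\sqrt{N\log N}\,(1-\langle g|\hat\rho|g\rangle)\Rightarrow\operatorname{Tr}[(1-\rho_0)K^*]$.*

After rescaling rows and columns, (6) is the complex form of the Goemans–Williamson relaxation of MaxCut [17], with Gaussian weights.

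*Proof.* All blocks are critical, with $\epsilon_j^2=c_j/\sqrt{N\log N}$. Write $\hat\theta=(\hat A,\hat T)$ and $K_N=\sqrt{N\log N}\,\hat K$. By (4), $(K_N)_{jk}=\sqrt{c_jc_k}\,\hat T_{jk}+o_P(1)$.

*Step 1: the gradient.* Let $\hat s=s_{\hat\rho}-1$. Define a Hermitian operator $R$ through the derivative of $N^{-1/2}\ell_N$ at $\hat\rho$:
$$\operatorname{Tr}RX=\mathbb G_N(s_X)-N^{-1/2}\sum_i\frac{s_X\hat s}{1+\hat s}(z_i).$$
Optimality over all positive operators gives $R\le0$ and $R\hat\rho=0$. In particular $\operatorname{Tr}R\hat K=0$.

Let $W=1+\sum_j|z-a_j|^{-1}$, and note that $\mathbb EW^3<\infty$. We have $|s_X|\le C\|X\|W^2$ for all $X$, and $|s_X|\le C\|X\|W$ for $X\in\mathcal T+\mathcal O$. With probability tending to one, $\hat s\ge N^{-1/2}s_{\hat A}\ge-1/2$ at all data points. At those points,
$$\Big|\frac{\hat s}{1+\hat s}\Big|\le\min\big(1,O_P(N^{-1/2})W^2\big),\qquad\Big|\frac{\hat s}{1+\hat s}-N^{-1/2}s_{\hat A}\Big|\le\frac{O_P(1)\,W^2}{\sqrt{N\log N}}.$$
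The second bound holds because $x/(1+x)$ is 4-Lipschitz on $[-1/2,\infty)$ and lies within $2x^2$ of $x$ there.

The first bound, the law of large numbers and dominated convergence give $R=o_P(\sqrt N)$. Hence $R\rho_0=-R(\hat\rho-\rho_0)=o_P(1)$, and so $\operatorname{Tr}RA=o_P(1)$ for each $A\in\mathcal T$.

The second bound and $\mathbb EW^3<\infty$ give, for $X\in\mathcal T+\mathcal O$,
$$\operatorname{Tr}RX=\mathbb G_N(s_X)-\mathbb E[s_Xs_{\hat A}]+o_P(1).$$
Given $X\in\mathcal O$, choose $A\in\mathcal T$ with $s_A=\Pi s_X$ and apply this to $X-A$. We obtain
$$\operatorname{Tr}RX=\mathbb G_N((1-\Pi)s_X)+o_P(1)\ \Rightarrow\ G(X).\tag{7}$$

*Step 2: the limit of $K_N$.* Passing to subsequences and using Skorokhod's theorem, assume that $\hat\theta$ and the quantities in Lemma 4 and (7) converge almost surely. The limit of $\hat\theta$ maximizes $\ell$ on $\mathcal F$, so $\hat T_{jj}\to Z_j^+$.

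Any $K\ge0$ with the same diagonal as $K_N$ satisfies $\operatorname{Tr}R(K-K_N)\le0$, and $K-K_N\in\mathcal O$. Every feasible point of (6) is a limit of such matrices. To see this, write it as $D^{1/2}CD^{1/2}$, with $D$ diagonal and $C\ge0$ of unit diagonal, and replace $D$ by the diagonal of $K_N$. By (7), every limit point of $K_N$ solves (6).

Let $J=\{j:Z_j>0\}$. Feasible points of (6) are supported on $J\times J$, where the program is strictly feasible. Its normal cone at $K$ therefore consists of the off-diagonal parts of the $J\times J$ matrices $Y\le0$ with $YK=0$. The relative interior of this cone comes from those $Y$ with $\operatorname{rank}Y=|J|-\operatorname{rank}K$.

By a theorem of Drusvyatskiy and Lewis [18], almost every linear functional on a compact convex set has a unique maximizer and lies in the relative interior of the normal cone there. Apply this conditionally on the $Z_j$. It shows that $K^*$ is unique, so $K_N\to K^*$. It also supplies a matrix $Y$ that represents $G$ off the diagonal, with $YK^*=0$ and $\operatorname{rank}Y=|J|-\operatorname{rank}K^*$.

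*Step 3: the rank.* Consider the matrix $\mathsf R_{jk}=\langle e_j|R|e_k\rangle$. It satisfies $\mathsf R\le0$ and $\mathsf RK_N=0$, and its off-diagonal entries converge by (7). For $j\in J$, the equation $(\mathsf RK_N)_{jj}=0$ determines $\mathsf R_{jj}$ from those entries. Hence $\mathsf R_{JJ}\to Y$.

For $j\notin J$, we use that gradients of convergent differentiable concave functions converge locally uniformly [15, Thm. 25.7]. This gives
$$\sqrt N\epsilon_j^2\,\mathsf R_{jj}=\frac{\partial\tilde\ell_N}{\partial T_{jj}}(\hat\theta)\to Z_j<0,$$
so $\mathsf R_{jj}\to-\infty$.

The block of $\mathsf R$ on $J^c$ is therefore eventually invertible, and its Schur complement tends to $Y$. For large $N$,
$$\operatorname{rank}\mathsf R\ge|J^c|+\operatorname{rank}Y=n-\operatorname{rank}K^*.$$
Since $\mathsf RK_N=0$, it follows that $\operatorname{rank}K_N\le\operatorname{rank}K^*$. Lower semicontinuity of the rank gives equality.

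*Step 4: the consequences.* We have $K^*=0$ exactly when $J$ is empty, which proves (a).

For (b) we use the usual dimension count [19]. If $(\operatorname{rank}K^*)^2>|J|$, some nonzero Hermitian matrix with range inside that of $K^*$ has zero diagonal. Adding or subtracting a small multiple of it preserves feasibility, which contradicts uniqueness.

Part (c) holds because $\operatorname{Tr}[(1-\rho_0)A]=0$ for all $A\in\mathcal T$. ∎

For $d\le4$, the average rank therefore tends to $2-2^{1-d}$. Part (c) improves, by a factor $\sqrt{\log N}$, on the $N^{-1/2}$ infidelity typical of nonadaptive tomography at pure states [20].

## VI. Comparison to the Isotropic Theory

Theorems 1 and 2 give the exact limit of $\langle\lambda(\rho_0,\mathcal M_d)\rangle$ in closed form whenever $v\le1$ and all multiplicities are at most three. The table lists some cases, with terms in the order of Eq. (1).

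| State | $d$ | Zeros | Limit of $\langle\lambda\rangle$ | Wilks |
|---|---|---|---|---|
| one photon | 2 | one simple | $2+\frac12=\frac52$ | 3 |
| one photon | 3 | one simple | $4+\frac12+\frac12=5$ | 8 |
| two photons | 3 | one double | $4+\frac12+\frac13=\frac{29}6$ | 8 |
| three photons | 4 | one triple | $6+\frac12+\frac12+\frac14=\frac{29}4$ | 15 |
| generic pure | 10 | nine simple | $18+\frac92=\frac{45}2$ | 99 |

For the last row, the isotropic formula of Ref. [1] gives about $31.5$. As $d$ grows, that formula is asymptotic to $6d$ for pure states, while the exact limit at a generic pure state is $\frac52(d-1)$. The two theories agree on the $2(d-1)$ degrees of freedom of the "L". The difference lies in the kite, which contributes about $4d$ in the isotropic model and exactly $(d-1)/2$ here. At generic pure states, the overprediction therefore persists as $N\to\infty$.

## VII. Conclusions and Discussion

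With a fixed cutoff, the heterodyne loglikelihood ratio has a limit law at every state, even where the Fisher information is infinite. The directions of finite information follow the tangent-cone picture of Ref. [1]. The remaining directions split into independent problems attached to the Husimi zeros. These terms cancel when two cutoffs are compared, but they remain in tests of rank and in confidence regions.

The proof of Eq. (1) uses only that $\gamma$ has a continuous positive density and that each $s_X$ is square integrable away from the zeros. It therefore also covers the spin-coherent-state measurement, after a rotation that leaves no zero at $z=\infty$.

The results have limits. They assume ideal detection, since inefficiency fills in the zeros. They give no rate of convergence, and the terms discarded at a simple zero decay only logarithmically, so we expect the limit to be approached slowly. They do not explain the slow convergence that Ref. [1] observed for the vacuum, which has no zero. Finally, $\Lambda_m$ for $m\ge4$, like $\bar\chi^2$ for $v\ge2$, is given as the value of a finite-dimensional concave program and not in closed form.

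Homodyne and multimode heterodyne densities can vanish along curves and surfaces. Finding the corresponding terms is a natural next problem.
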